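# Smoothed Complexity of Sequential Quadratic Programming without Constraint Qualifications

Claude

*Autonomous unpublished manuscript*

**Abstract** We bound the work that a sequential quadratic programming (SQP) method needs to reach its fast local phase on a nonconvex problem. The linear term of the objective and the right-hand sides carry Gaussian noise of standard deviation $\sigma$. The functions have Lipschitz continuous Hessians, and no constraint qualification is assumed. Our randomized method uses only convex QP subproblems and linear algebra. With probability $1-\eta$, unless it stops outside a prescribed ball, it computes a nondegenerate local minimizer of the $\ell_1$ penalty function to accuracy $\varepsilon$ in $N^{2^{O(\sqrt{\log (m+1)})}}+O(\log\log(1/\varepsilon))$ iterations. Here $m$ is the number of constraints, $N$ bounds the dimensions, the radius of the ball, the smoothness constants, $1/\sigma$ and $1/\eta$, and the penalty parameters are polynomial in $N$. Suppose that all constraints are inequalities, the feasible set is bounded, the initial point is strictly feasible and the noise is small. Then, with probability $1-2\eta$, the computed point is a nondegenerate local minimizer of the constrained problem itself. If nonconvex subproblems may be solved globally, a strict local minimizer is obtained under the same conditions with $N^{O(1)}+O(\log\log(1/\varepsilon))$ evaluations.

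**Keywords:** Nonlinear programming, sequential quadratic programming method, smoothed analysis, constraint qualification, active set identification

## 1. Introduction

We study the cost of computing, to high accuracy, a local minimizer of

$$\begin{array}{ll}\text{minimize}& f(x)+c^Tx\\ \text{subject to}& g_j(x)+b_j=0\ \ (j\in J_E),\\ & g_j(x)+b_j\ge 0\ \ (j\in J_I),\end{array}\tag{1.1}$$

where $f,g_j:\mathbb R^n\to\mathbb R$ have Lipschitz continuous Hessians and $m=|J_E|+|J_I|\ge1$. As in the smoothed analysis of Spielman and Teng [14], the functions are arbitrary and the entries of $(c,b)$ are independent Gaussians with mean $0$ and variance $\sigma^2\le1$. A method can evaluate the perturbed functions, but it is not told $c$ or $b$.

Yamashita and Dan [16] replaced the nonconvex subproblem of trust region SQP by a convex QP, which predicts the active set, and a linear system, which gives a Newton step on that set. They showed that the prediction is eventually correct if the iterates converge to a point with independent active gradients and strict complementarity. Later work proved fast local convergence for related methods [11] and weakened the assumptions at the limit [2, 10]. These results do not say when the fast phase begins.

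There are two obstacles to such a bound. The first is worst-case hardness. Already for quadratic programs, finding a local minimizer is NP-hard [1], and finding a KKT point is CLS-complete [9]. The general worst-case bounds are powers of $1/\varepsilon$, and without a constraint qualification they certify only approximate Fritz John or scaled KKT conditions [6, 12].

The second obstacle is that genericity gives no useful constants. For sufficiently smooth functions, the local minimizers of (1.1) are nondegenerate for almost all $(c,b)$ [15]. Nevertheless, every small perturbation may leave a local minimizer with an exponentially small active gradient (Remark 5.1). The method itself has to avoid such points.

We show that a randomized SQP method does avoid them. The following statements hold with high probability, provided that the method stops inside a prescribed ball, as it does when a level set of the penalty function lies in that ball. The size parameter $N$ is defined in Section 2, and the penalty parameters are taken polynomial in $N$.

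- With convex QP subproblems and linear algebra, quadratic convergence to a nondegenerate local minimizer of the penalty function begins after $N^{2^{O(\sqrt{\log(m+1)})}}$ iterations (Theorem 5.1). This is polynomial for fixed $m$, and it is $\exp(n^{o(1)})$ when $N$ is polynomial in $n$.
- The limit solves (1.1) locally, or it is substantially infeasible and nearly stationary for the violation, or it violates an equality at a point where the equality gradients are nearly dependent (Theorem 5.2). Only the first case occurs for bounded inequality constrained problems with a strictly feasible initial point and small noise (Corollary 5.1).
- With globally solved nonconvex subproblems, superlinear convergence to a strict local minimizer of the penalty function begins after $N^{O(1)}$ evaluations, for every $m$. The same three alternatives hold (Theorem 6.1).

None of these bounds involves a condition number of the constraints, a bound on the multipliers or a growth constant. We know of no published bound of this kind for general nonconvex constraints. The recent smoothed analysis of Cortild and Cartis [7] works under convexity, gradient domination or similar conditions.

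Several of our tools have precedents. Lemma 4.2 is related to isolation lemmas for global optima [4]. Homotopies from random problems are used for polynomial systems in [5]. Lemma 4.4 adapts the method of variations [17], and Lemma 6.1 is a Gaussian form of Jensen's lemma [8]. The main new step is Lemma 4.5. It shows that one integer, which controls both dependence of gradients and failure of strict complementarity, falls rapidly from one scale to the next.

Section 2 fixes the notation and Section 3 states the algorithm. Section 4 contains the global analysis, and Section 5 the local analysis and the main theorems. Section 6 treats nonconvex subproblems, and Section 7 lists limitations and open questions.

## 2. Preliminaries

The following is assumed throughout.

**Assumption 2.1** *The initial point $x_0$ is fixed and $\|x_0\|\le R$. On $\mathcal B=\{x\mid\|x\|\le R+1\}$, each of $f$ and $g_j$ is twice continuously differentiable. Its absolute value, the norms of its gradient and Hessian, and the Lipschitz constant of its Hessian are at most $\Gamma$ there, where $\Gamma\ge1$.*

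For a failure probability $\eta\in(0,1)$, choose integers

$$N\ge\max\{100,n,m,R,\Gamma,1/\sigma,1/\eta\},\qquad \rho\ge N^8,$$

and put $\beta=\rho^3$, $\kappa=1/\beta$ and $M=\rho^{C_0}$. The integer $C_0$ is a sufficiently large absolute constant. The letter $C$ denotes absolute constants that do not depend on $C_0$. We write $a\lesssim a'$ if $a\le\rho^Ca'$, and $O_\rho(a')$ for a quantity of norm $\lesssim a'$. Thus one factor $1/M$ absorbs any factor hidden by these symbols.

Let $u(x)=g(x)+b$. Put $[l_j,\rho_j]=[-\rho^2,\rho^2]$ for $j\in J_E$ and $[l_j,\rho_j]=[0,\rho]$ for $j\in J_I$, and let $\mathcal Y$ be the product of these intervals. The Lagrangian and the penalty function are

$$L(x,y)=f(x)+c^Tx-y^Tu(x),$$

$$F(x)=\max_{y\in\mathcal Y}L(x,y)=f(x)+c^Tx+\rho^2\sum_{j\in J_E}|u_j(x)|+\rho\,v_I(x),$$

where $v_I(x)=\sum_{j\in J_I}\max\{0,-u_j(x)\}$. We say that $y_j$ *matches* a nonzero number $a$ if $y_j=l_j$ when $a>0$ and $y_j=\rho_j$ when $a<0$. For $y\in\mathcal Y$,

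$$F(x)=L(x,y)+\sum_j\ \max_{y'\in[l_j,\rho_j]}(y_j-y')u_j(x).\tag{2.1}$$

The $j$th summand vanishes if $y_j$ matches $u_j(x)$. The matrix with columns $\nabla g_j$ $(j\in A)$ is denoted by $\nabla g_A$.

A point $x^*$ with $A=\{j\mid u_j(x^*)=0\}$ is a *nondegenerate local minimizer* of $F$ if there is $y^*\in\mathcal Y$ with the following properties:

- $\nabla_xL(x^*,y^*)=0$, and $y_j^*$ matches $u_j(x^*)$ for $j\notin A$;
- $l_j<y_j^*<\rho_j$ for $j\in A$, and $\nabla g_A(x^*)$ has independent columns;
- $\nabla_x^2L(x^*,y^*)$ is positive definite on the null space of $\nabla g_A(x^*)^T$.

Such a point is a strict local minimizer of $F$. Indeed, for any $\lambda$, (2.1) gives $F\ge L(\cdot,y^*)+\lambda\|u_A\|^2$ near $x^*$, with equality at $x^*$. For large $\lambda$ the right side has zero gradient and a positive definite Hessian at $x^*$. If $x^*$ is feasible, it is a local minimizer of (1.1) satisfying linear independence, strict complementarity and second-order sufficiency.

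Our first subproblem is the elastic convex QP of [16, Remark 4.1] with diagonal matrix $\beta I$:

$$\text{minimize}\quad F_l(x;d)+\tfrac\beta2\|d\|^2.\tag{2.2}$$

Here $F_l(x;d)$ is $F(x+d)$ with $f$ and $g$ linearized at $x$. The solution $d$ has an active set $J=\{j\mid u_j(x)+\nabla g_j(x)^Td=0\}$ and a multiplier $y\in\mathcal Y$ such that

$$\nabla_xL(x,y)+\beta d=0,\qquad y_j\text{ matches }u_j(x)+\nabla g_j(x)^Td\quad(j\notin J).\tag{2.3}$$

Since $\beta\ge(1+m\rho^2)\Gamma$ and (2.2) is $\beta$-strongly convex,

$$F(x+d)\le F(x)-\tfrac\beta2\|d\|^2\qquad\text{if }x,\ x+d\in\mathcal B.\tag{2.4}$$

Our second subproblem is the linear system

$$\begin{pmatrix}\nabla_x^2L(x,y)&-\nabla g_J(x)\\ \nabla g_J(x)^T&0\end{pmatrix}\begin{pmatrix}\Delta x\\ \Delta y_J\end{pmatrix}=-\begin{pmatrix}\nabla_xL(x,y)\\u_J(x)\end{pmatrix}.\tag{2.5}$$

We use two published results.

**Fact 2.1** (Kantorovich; see [13, Section 12.6]) *Suppose that $\|\Psi'(z_0)^{-1}\|\le a$, that $\Psi'$ is $\gamma$-Lipschitz near the closed ball of radius $2a\|\Psi(z_0)\|$ about $z_0$, and that $a^2\gamma\|\Psi(z_0)\|\le1/4$. Then the Newton iterates converge to a zero $z^*$ of $\Psi$, and $\|z_k-z^*\|\le4a\|\Psi(z_0)\|\,2^{-2^k}$.*

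**Fact 2.2** (Basu, Pasechnik and Roy [3]) *Consider $\mu\ge1$ polynomials on $\mathbb R^\nu\times\mathbb R^\lambda$, $\nu\ge1$, of degree at most two in each of the two groups of variables. Their common real zero set has at most $\nu^2(C\nu(\nu+\mu))^{\lambda+2\mu}$ connected components.*

## 3. Algorithm

The method follows a short random path of problems that ends at the given one. Set

$$\ell=\big\lceil\sqrt{\log_2(m+1)}\,\big\rceil,\qquad e_i=M^{-8^i}\ \ (0\le i\le\ell),$$

$$e=e_\ell,\qquad\delta=e^{10},\qquad T=\delta^{-2},\qquad K_i=Te_i^6 .$$

The numbers $T$ and $K_i$ are integers. Let $\mathbf 1_I$ be the indicator vector of $J_I$. Define $P_t\in\mathbb R^n\times\mathbb R^m$ by $P_0=0$ and

$$P_t-P_{t-1}=\Big(\kappa\delta\,\xi_t,\ \ N^{-3}\delta^2\,\mathbf 1_I+\sum_{i<\ell,\ K_i\text{ divides }t}\kappa e_i^6\,\zeta_{t,i}\Big),\tag{3.1}$$

where the $\xi_t$ and $\zeta_{t,i}$ are independent standard Gaussian vectors. We call the term containing $\zeta_{t,i}$ a *jump of level $i$*.

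**Algorithm RSQP**

**Step 0.** Draw the path $(P_t)$ and, independently, $\tau$ uniformly from $\{T,\dots,2T-1\}$. *Problem $t$* is (1.1) with data $(c_t,b_t)=(c,b)+P_t-P_\tau$. Its functions are written $u_t,L_t,F_t$. Set $X_0=\{x_0\}$ and $t=0$.

**Step 1.** Choose $x_t$ minimizing $F_t$ over the finite set $X_t$.

**Step 2.** Solve (2.2) for problem $t$ at $x_t$, obtaining $d_t,y_t,J_t$. If $t=\tau$, go to Step 5.

**Step 3.** Let $W=\nabla g_{J_t}(x_t)$. Test whether $W$ has independent columns and there is a unit vector $p$ with $W^Tp=0$ and $p^T\nabla_x^2L_t(x_t,y_t)p\le e^2$. If so, find the least-norm solution $w$ of $W^Tw=-(p^T\nabla^2g_j(x_t)p)_{j\in J_t}$ and set
$$x_t'=x_t+e^4p+\tfrac12e^8w.$$

**Step 4.** Form $X_{t+1}$ by adding to $X_t$ those of $x_t+d_t$ and $x_t'$ that are defined and lie in $\mathcal B$. Increase $t$ by one and go to Step 1.

**Step 5.** Starting from $(x_\tau,y_\tau)$, take full Newton steps (2.5) with $J=J_\tau$, keeping $y_j$ $(j\notin J)$ fixed. □

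Problem $t$ differs from the given problem by known shifts, so $c$ and $b$ are not needed. Step 1 uses stored function values, and Step 3 needs only matrix factorizations. Ambiguous choices are made by fixed measurable rules that depend only on problems $0,\dots,t$.

Over $K_i$ iterations the objective receives noise of order $e_i^3$, while the constraints typically receive noise of order $e_i^6$. The constraint noise must be this much smaller because, at a degenerate point, it can raise the penalty function to first order.

## 4. Global Analysis of the Algorithm

For the analysis, we continue Steps 1–4 up to $t=3T$, ignoring the exit in Step 2. This run is a function of $(c_0,b_0)$ and the path. Under the *reference law*, $(c_0,b_0)$ has distribution $\mathcal N(0,\sigma^2I)$ and is independent of the path and of $\tau$, and $(c,b)$ means $(c_\tau,b_\tau)$.

**Lemma 4.1** *The probabilities of any event under the true law and under the reference law differ by at most $\eta/5$.*

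**Proof:** Given the path and $\tau$, the true distribution of $(c_0,b_0)$ is $\mathcal N(-P_\tau,\sigma^2I)$. Its total variation distance from $\mathcal N(0,\sigma^2I)$ is at most $\|P_\tau\|/(2\sigma)$. By (3.1), $\mathbb E\|P_\tau\|\le3N^{-5/2}$. Hence the difference is at most $\frac32N^{-3/2}\le\eta/5$. □

All proofs below use the reference law. Let $\mathcal F_t$ be generated by $(c_0,b_0)$ and the Gaussian vectors with index at most $t$. Then $x_t$, $X_{t+1}$ and $V_t:=F_t(x_t)$ are $\mathcal F_t$-measurable, and $\tau$ is independent of the whole run.

We first show that the primal iterates move slowly.

**Lemma 4.2** *There is an event $\mathcal G$ of probability at least $1-\eta/10$ on which $\|c\|\le N^2$ and the following hold for every $r\in\{e_0^3,\dots,e_{\ell-1}^3,e^5,\delta\}$, with $s=\tau-Tr^2$:*

$$\tfrac12\kappa r\|z-x_\tau\|-\big(F_\tau(z)-V_\tau\big)\lesssim r^2\qquad(z\in X_{\tau+1}),\tag{4.1}$$

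$$\|x_\tau-x_s\|+\|c_\tau-c_s\|\lesssim r,\qquad\|b_\tau-b_s\|\lesssim r^2.\tag{4.2}$$

**Proof:** Fix $r$, and put $K=Tr^2$ and $D_t=\rho^2\|b_{t+K}-b_t\|_1$. For every $z$,

$$F_{t+K}(z)\le F_t(z)+(c_{t+K}-c_t)^Tz+D_t.\tag{4.3}$$

The expected total variation of $(b_t)$ on $[0,3T]$ is $\lesssim1$, and $\mathbb E|V_t|\lesssim1$. Averaging over $T$ consecutive indices and telescoping, we obtain

$$\mathbb ED_t\lesssim r^2,\qquad\mathbb E(V_t-V_{t+K})\lesssim r^2\qquad\text{for }t=\tau\text{ and for }t=\tau-K.\tag{4.4}$$

For fixed $t$, let $S_t\ge0$ be the maximum of $\frac12\kappa r\|z-x_t\|-(F_t(z)-V_t)$ over $z\in X_{t+1}$, and let $z$ attain it. Both $z$ and $x_t$ belong to $X_{t+K}$. Given $\mathcal F_t$, the number $(c_{t+K}-c_t)^T(z-x_t)$ is a centered Gaussian with standard deviation $\kappa r\|z-x_t\|$. Apply (4.3) to $z$ when this number is negative, and to $x_t$ otherwise. This gives

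$$\begin{aligned}\mathbb E[V_{t+K}\mid\mathcal F_t]&\le V_t+\tfrac12(F_t(z)-V_t)-\frac{\kappa r}{\sqrt{2\pi}}\|z-x_t\|+\mathbb ED_t\\&\le V_t-\tfrac12S_t+\mathbb ED_t.\end{aligned}$$

So $\mathbb ES_\tau\lesssim r^2$. By (4.3) and (4.4), the nonnegative variable $F_\tau(x_s)-V_\tau$ also has expectation $\lesssim r^2$. Moreover, $\mathbb E\|c_\tau-c_s\|\lesssim r$ and $\mathbb E\|b_\tau-b_s\|\lesssim r^2$.

Apply Markov's inequality with factor $N^4$ to these four variables for each of the $\ell+2\le N$ values of $r$. Since $\mathbb E\|c\|^2\le2N$, we also have $\Pr(\|c\|>N^2)\le2N^{-3}$. The total exceptional probability is at most $6N^{-3}\le\eta/10$. Outside it, (4.1) holds, and the choice $z=x_s$ in (4.1) gives the remaining bound in (4.2). □

No such estimate is available for the multipliers, since the active gradients may be dependent. We therefore measure degeneracy over all approximate multipliers at once.

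For $\alpha>0$, let $A_t(\alpha)=\{j\mid|u_{t,j}(x_t)|\le\alpha\}$. A vector $y\in\mathcal Y$ is an *$\alpha$-multiplier at $t$* if

$$\|\nabla_xL_t(x_t,y)\|\le\alpha\quad\text{and}\quad y_j\text{ matches }u_{t,j}(x_t)\text{ for }j\notin A_t(\alpha).$$

An index $j\in A_t(\alpha)$ is *weak* for $y$ if $y_j\in\{l_j,\rho_j\}$. Let $q_t(\alpha)$ be the largest number of weak indices of any $\alpha$-multiplier at $t$, and let it be $0$ if there is no such multiplier.

**Lemma 4.3**

**(1)** *Suppose that $\alpha'\ge\alpha+\beta(\|x_s-x_t\|+\|c_s-c_t\|+\|b_s-b_t\|)$, where $s$ and $t$ are arbitrary. Then $A_s(\alpha)\subseteq A_t(\alpha')$, every $\alpha$-multiplier at $s$ is an $\alpha'$-multiplier at $t$, and $q_s(\alpha)\le q_t(\alpha')$.*

**(2)** *Suppose that an $(\alpha/2)$-multiplier at $t$ exists, and let $A=A_t(\alpha)$. If $Y\subseteq\mathbb R^A$ is a subspace on which $\|\nabla g_A(x_t)v\|\le(\alpha/\beta)\|v\|$, then $\dim Y\le q_t(\alpha)$.*

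**Proof:** (1) Between the two iterations, each constraint value changes by at most $\alpha'-\alpha$. The same is true of the gradient of the Lagrangian for any fixed $y\in\mathcal Y$. The three claims follow from the definitions.

(2) Let $y$ be an $(\alpha/2)$-multiplier, and extend the vectors of $Y$ by zeros. The nonempty polytope $(y+Y)\cap\mathcal Y$ has a vertex $y'$. At least $\dim Y$ of the components $y'_j$ $(j\in A)$ are at a bound. Since $\|y'-y\|\le2\rho^2\sqrt m\le\beta/2$, the vector $y'$ is an $\alpha$-multiplier. □

The next estimate contains no factor exponential in the ambient dimension, which is essential for its use.

**Lemma 4.4** *Let $Z\subseteq\mathbb R^D$ be semialgebraic of dimension at most $D-k$, where $k\ge1$. Suppose that its intersection with every affine subspace has at most $\chi$ connected components. Let $\omega$ be Gaussian with identity covariance and any mean. If $24D^3a\le1$, then*

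$$\Pr\big(\operatorname{dist}(\omega,Z)<a\big)\le2\chi\,(12D^3a)^k.$$

**Proof:** The simplex $\Sigma=\{z\mid z_i\ge-a\text{ for all }i,\ \sum_iz_i\le Da\}$ contains the ball of radius $a$ about $0$ and has diameter at most $3Da$. If $\operatorname{dist}(\omega,Z)<a$, choose a face $\phi$ of $\Sigma$ of smallest dimension such that $\omega+\phi$ meets $Z$. Then $Z$ misses the relative boundary of $\omega+\phi$. Hence $\omega+\phi$ contains a whole component of $Z\cap(\omega+\operatorname{aff}\phi)$.

Fix a face $\phi$ of dimension $i$, with direction space $U$. If $i<k$, the projection of $Z$ on $U^\perp$ is a null set, so this event has probability zero.

If $i\ge k$, condition on the projection of $\omega$ on $U^\perp$. This fixes $\omega+\operatorname{aff}\phi$ and at most $\chi$ components. For $\omega+\phi$ to contain a given one, the projection of $\omega$ on $U$ must lie in a set of diameter at most $3Da$. That has probability at most $(3Da)^i$.

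There are at most $(D+1)^{i+1}\le(2D)^{2i}$ faces of dimension $i\ge1$. Summing over $i\ge k$ proves the lemma. □

**Lemma 4.5** *For each $i<\ell$,*

$$\Pr\Big(\mathcal G\ \text{ and }\ q_\tau(e_{i+1})>\frac{q_\tau(e_i)}{2\cdot8^i}\Big)\le N^{-3}.$$

**Proof:**  Put $\alpha=e_i$, $r=\alpha^3$ and $s=\tau-K_i$, so that $e_{i+1}=\alpha^8=r^2\alpha^2$. We condition on $\tau$ and $\mathcal F_s$. This fixes

$$\bar A=A_s(\alpha/2),\qquad\bar q=q_s(\alpha/2),\qquad k=\lfloor\bar q/(2\cdot8^i)\rfloor+1.$$

We proceed in four parts.

*(i) There are few patterns.* Suppose that the event in the lemma occurs. By (4.2) and Lemma 4.3 (1), $\bar q\le q_\tau(\alpha)$. So there is an $\alpha^8$-multiplier $y$ at $\tau$ with at least $k$ weak indices. By the same lemma, $y$ is an $(\alpha/4)$-multiplier at $s$, and hence also an $(\alpha/2)$-multiplier at $s$. The existence of an $(\alpha/4)$-multiplier at $s$ is decided by $\mathcal F_s$, and we may assume it from now on.

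Put $A=A_\tau(\alpha^8)$ and $B=\{j\mid l_j<y_j<\rho_j\}$. Then

$$B\subseteq A\subseteq\bar A,\qquad|A|-|B|\ge k,\qquad|\bar A\setminus B|\le\bar q.\tag{4.5}$$

Call $(A,B,(y_j)_{j\notin B})$ the *pattern*. The values $y_j$ $(j\notin\bar A)$ are determined at $s$. Each index in $\bar A\setminus B$ has two possible bounds, and either belongs to $A$ or does not. Thus the pattern belongs to a list of at most $(4m+1)^{\bar q}$ patterns satisfying (4.5), and this list is determined at $s$.

*(ii) Each pattern confines the data near a set of codimension at least $k$.* Fix a pattern and let $\tilde f=f-\sum_{j\notin B}y_jg_j$. Evaluate

$$W_A=\nabla g_A,\qquad W_B=\nabla g_B,\qquad H=\nabla^2\tilde f,\qquad H_j=\nabla^2g_j$$

at $x_s$, and put $Q(p)=\frac12(p^TH_jp)_{j\in A}$. If the event occurs with this pattern, then $p=x_\tau-x_s$ satisfies $\|p\|\lesssim r$, and Taylor expansion gives

$$c_\tau=-\nabla\tilde f(x_s)-Hp+W_By_B+\sum_{j\in B}y_jH_jp+O_\rho(r^2),\tag{4.6}$$

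$$b_{\tau,A}=-g_A(x_s)-W_A^Tp-Q(p)+O_\rho(r^2\alpha^2).\tag{4.7}$$

Let $Y_A\subseteq\mathbb R^A$ be spanned by the eigenvectors of $W_A^TW_A$ with eigenvalue at most $(\alpha/2\beta)^2$. Define $Y_B\subseteq\mathbb R^B$ in the same way. Both are subspaces of $\mathbb R^{\bar A}$ after extension by zeros. By Lemma 4.3 (2), both have dimension at most $\bar q$.

Write $y_B=v+w$ with $v\in Y_B$ and $w\in Y_B^\perp$. Let $\bar w$ minimize $\|W_B\bar w-c_s-\nabla\tilde f(x_s)\|$ over $Y_B^\perp$. The spaces $W_BY_B$ and $W_BY_B^\perp$ are orthogonal. So (4.2) and (4.6) give $\|W_B(w-\bar w)\|\lesssim r$, and therefore

$$\|w-\bar w\|\lesssim r/\alpha=\alpha^2.\tag{4.8}$$

Next let $U=W_AY_A^\perp$, and let $\Pi$ be the orthogonal projection on $Y_A$. The map $W_A^T$ sends $U^\perp$ into $Y_A$. It sends $U$ onto $Y_A^\perp$ with an inverse of norm at most $2\beta/\alpha$. Define $\bar p\in U$ by

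$$W_A^T\bar p=-(I-\Pi)\big(g_A(x_s)+b_{s,A}\big),$$

and let $\hat p$ be the projection of $p$ on $\bar p+U^\perp$. Applying $I-\Pi$ to (4.7) and using (4.2), we get

$$p-\hat p\in U,\qquad\|p-\hat p\|\lesssim r^2/\alpha=r\alpha^2.\tag{4.9}$$

The spaces $Y_A,Y_B,U$ and the vectors $\bar w,\bar p$ depend only on $\mathcal F_s$ and the pattern. On $(\bar p+U^\perp)\times Y_B\times Y_B^\perp$, define

$$\begin{aligned}\Phi_1(\hat p,v,w)&=-\nabla\tilde f(x_s)-H\hat p+W_B(v+w)+\sum_{j\in B}(v_j+\bar w_j)H_j\hat p,\\ \Phi_2(\hat p)&=-\Pi\big(g_A(x_s)+W_A^T\hat p+Q(\hat p)\big).\end{aligned}$$

Since $\Pi W_A^T(p-\hat p)=0$, the estimates (4.6)–(4.9) give

$$\|c_\tau-\Phi_1\|\lesssim r\alpha^2,\qquad\|\Pi b_{\tau,A}-\Phi_2\|\lesssim r^2\alpha^2.$$

Let $Z\subseteq\mathbb R^n\times Y_A$ be the image of $(\Phi_1/(\kappa r),\Phi_2/(\kappa r^2))$, and put

$$\omega=\big(c_\tau/(\kappa r),\ \Pi b_{\tau,A}/(\kappa r^2)\big).$$

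We have shown that $\operatorname{dist}(\omega,Z)\lesssim\alpha^2$, and so $\operatorname{dist}(\omega,Z)<\alpha$. The ambient dimension is $D=n+\dim Y_A$. The set $Z$ is semialgebraic, and

$$\dim Z\le n-(|A|-\dim Y_A)+|B|\le D-k.$$

*(iii) The sections of $Z$ have few components.* Let $E$ be an affine subspace. Then $Z\cap E$ is a continuous image of the set of $(\hat p,w;v,z)$, with $z\in Y_A$, that satisfy

$$z=\Phi_2(\hat p),\qquad\operatorname{dist}\Big(\big(\Phi_1/(\kappa r),\,z/(\kappa r^2)\big),E\Big)^2=0.$$

These are at most $\bar q+1$ polynomial equations. The map $\Phi_1$ is affine in $(\hat p,w)$ for fixed $v$, and affine in $v$ for fixed $(\hat p,w)$. So each equation has degree at most two in $(\hat p,w)$ and at most two in $(v,z)$. The first group has at most $n+m$ variables, and the second has at most $2\bar q$. By Fact 2.2, with a dummy variable if a group is empty, $Z\cap E$ has at most $\rho^{C(\bar q+1)}$ components.

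*(iv) The probability.* The interval $(s,\tau]$ contains exactly one jump of level $i$. Condition also on the jumps of all other levels in this interval. For each fixed pattern, $Z$ is then fixed and $\omega$ is Gaussian with identity covariance. By Lemma 4.4 and a union bound over the patterns, the conditional probability of the event is at most

$$\rho^{C(\bar q+1)}(\rho^C\alpha)^k.$$

Since $\bar q+1\le2\cdot8^ik$ and $\alpha=M^{-8^i}$, this is at most $(\rho^{3C}/M)^{8^ik}\le N^{-3}$. □

**Theorem 4.1** *Under the reference law, with probability at least $1-\eta/5$, the event $\mathcal G$ occurs and $q_\tau(e)=0$.*

**Proof:** By Lemmas 4.2 and 4.5, outside an event of probability $\eta/10+\ell N^{-3}\le\eta/5$, the event $\mathcal G$ occurs and

$$q_\tau(e_\ell)\le m\prod_{i<\ell}(2\cdot8^i)^{-1}\le m\,2^{-\ell^2}<1.\qquad\square$$

## 5. Local Convergence and Feasibility

**Theorem 5.1** *Suppose that Assumption 2.1 holds. Algorithm RSQP reaches Step 5 after at most*

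$$2T=\rho^{\,O\left(8^{\sqrt{\log_2(m+1)}}\right)}$$

*convex QP subproblems, and $F(x_\tau)\le F(x_0)$. With probability at least $1-\eta$ over $(c,b)$ and the random choices of the algorithm, either $\|x_\tau\|>R$, or the Newton iterates $(x^{(k)},y^{(k)})$ are well defined and*

$$\|(x^{(k)},y^{(k)})-(x^*,y^*)\|\le2^{-2^k}\qquad(k\ge0),$$

*where $x^*$ is a nondegenerate local minimizer of $F$ with multiplier $y^*$. The first alternative is impossible if $F(x)>F(x_0)$ whenever $R<\|x\|\le R+1$.*

**Proof:** The count follows from the definition of $T$. We have $F(x_\tau)\le F(x_0)$ because $x_0\in X_\tau$ and $F_\tau=F$. For the rest, by Lemma 4.1, it suffices to work on the event of Theorem 4.1 and to assume $\|x_\tau\|\le R$. We omit the subscript $\tau$.

*The active set.* By (2.3) and $\|c\|\le N^2$, we have $\|d\|\le1$. Hence $x+d\in X_{\tau+1}$. Combining (2.4) with (4.1) for $r=\delta$ gives $\|d\|\lesssim\delta$. So $\|\nabla_xL(x,y)\|\lesssim\delta$, and $y$ is an $(e/2)$-multiplier.

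Since $q_\tau(e)=0$, no $y_j$ with $j\in A_\tau(e)$ is at a bound. Thus $A_\tau(e)\subseteq J$ by (2.3). Conversely, $\|u_J(x)\|\lesssim\delta$, and so $J=A_\tau(e)$.

Each $y_j$ $(j\in J)$ is at distance at least $e/(2\Gamma)$ from its bounds. Otherwise, moving it to a bound would produce an $e$-multiplier with a weak index. By Lemma 4.3 (2), the matrix $W=\nabla g_J(x)$ satisfies

$$\|Wv\|\ge(e/\beta)\|v\|\quad\text{for all }v.\tag{5.1}$$

*The curvature.* Let $G=\nabla_x^2L(x,y)$. We claim that

$$p^TGp>e^2\quad\text{whenever }W^Tp=0,\ \|p\|=1.\tag{5.2}$$

Otherwise, Step 3 of the continued run produces $x'=x+e^4p+O_\rho(e^7)$, because $\|w\|\lesssim1/e$ by (5.1). This point belongs to $X_{\tau+1}$.

The choice of $w$ cancels the second-order terms of the active constraints, so $u_J(x')-u_J(x)=O_\rho(e^{11})$. The other constraints keep their signs. Moreover,

$$L(x',y)-L(x,y)\le O_\rho(\delta e^4)+\tfrac12e^{10}+O_\rho(e^{11}).$$

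By (2.1), $F(x')-F(x)\lesssim e^{10}$. Then (4.1) with $r=e^5$ gives $e^9\lesssim e^{10}$, which is false for large $C_0$. This proves (5.2).

*The Newton iteration.* Suppose that $Gp-Wv=a$ and $W^Tp=a'$ with $\|(a,a')\|\le1$. By (5.1), the component of $p$ in the range of $W$ has norm $\lesssim e^{-1}$. By (5.2), its other component has norm $\lesssim e^{-3}$. By (5.1) again, $\|v\|\lesssim e^{-4}$. Hence the matrix in (2.5) has an inverse of norm $\lesssim e^{-4}$.

The right side of (2.5) has norm $\lesssim e^{10}$, and the matrix has a local Lipschitz constant $\lesssim1$. Fact 2.1 gives the stated convergence, with $\|(x^*,y^*)-(x,y)\|\lesssim e^6$.

A displacement of this size preserves the signs of $u_j$ $(j\notin J)$, the strict bounds on $y_J$ and the independence of the active gradients. Every unit vector in the null space of $\nabla g_J(x^*)^T$ is within $O_\rho(e^5)$ of the null space of $W^T$. So (5.2) persists at $(x^*,y^*)$ with $e^2/2$ in place of $e^2$. Therefore $x^*$ is nondegenerate. □

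Without a constraint qualification, no polynomial penalty parameter need be exact at all local minimizers. The term $\mathbf 1_I$ in (3.1) deals with this difficulty. It relaxes the inequalities steadily, so that $V_t$ falls quickly while one of them is violated. Put

$$\Lambda=\rho N^{-4}/20\ \ge\ 5N^3.$$

**Lemma 5.1** *Let $\pi_t\in[0,1]$ be $\mathcal F_t$-measurable, and let $a_t\ge0$ be constants with $\sum_{t=T}^{2T-1}a_t\le1$. Suppose that*

$$\mathbb E[V_{t+1}\mid\mathcal F_t]\le V_t-\rho N^{-3}T^{-1}\pi_t+a_t.\tag{5.3}$$

*Then $\mathbb E[\pi_\tau\mathbf 1\{V_\tau<\Lambda\}]\le\eta/10$.*

**Proof:** Let $U_t=\min\{V_t,\Lambda\}$. By concavity,

$$U_{t+1}\le U_t+\mathbf 1\{V_t<\Lambda\}(V_{t+1}-V_t).$$

Also $\mathbb EU_t\ge-\Gamma-(R+1)\mathbb E\|c_t\|\ge-N^2$. Taking expectations and summing over $T\le t<2T$ gives

$$\rho N^{-3}\,\mathbb E[\pi_\tau\mathbf 1\{V_\tau<\Lambda\}]\le\Lambda+N^2+1\le2\Lambda.$$

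Finally, $2\Lambda N^3/\rho=1/(10N)\le\eta/10$. □

**Theorem 5.2** *The event in Theorem 5.1 can be chosen so that $\|c\|\le N^2$ and, when $\|x_\tau\|\le R$, one of the following holds.*

**(a)** *The point $x^*$ is feasible, and hence a strict local minimizer of (1.1).*

**(b)** *The point $x^*$ satisfies the equalities and $v_I(x^*)\ge N^{-5}$. Every nearby $x$ satisfying the equalities has $v_I(x)\ge v_I(x^*)-(2N^2/\rho)\|x-x^*\|$.*

**(c)** *An equality is violated at $x^*$, and $\|\nabla g_{J_E}(x^*)v\|\le2N^2/\rho$ for some unit vector $v$.*

*Case (b) does not occur if $x_0$ is feasible for (1.1).*

**Proof:** Let $\pi_t$ be the indicator that $u_{t,j}(x_t)<-e$ for some $j\in J_I$. Use $V_{t+1}\le F_{t+1}(x_t)$. The noise in the objective has mean zero. The relaxation raises no penalty term, and it lowers one by $\rho N^{-3}/T$ when $\pi_t=1$. The expected contributions of the jumps over $T$ iterations sum to at most $\rho^2m\ell\kappa\le1$. Hence (5.3) holds.

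Excluding a further event of probability $\eta/10$, we may assume that $\pi_\tau=1$ implies $V_\tau\ge\Lambda$. The total exceptional probability, including that of Lemma 4.1, is at most $\eta/2$. On $\mathcal B$, the objective has absolute value at most $2N^3$ and Lipschitz constant at most $2N^2$.

Suppose that $x^*$ satisfies the equalities and violates an inequality $j$. The proof of Theorem 5.1 shows that $u_j(x_\tau)<-e$. So $V_\tau\ge\Lambda$ and $F(x^*)\ge\Lambda-1$. Hence

$$v_I(x^*)\ge(\Lambda-3N^3)/\rho\ge N^{-5}.$$

The other inequality in (b) follows because $x^*$ locally minimizes $F$. If $x_0$ is feasible, then $V_\tau\le F(x_0)+1\le2N^3+1<\Lambda$, and this case is excluded.

Suppose that an equality $j$ is violated and that no vector $v$ as in (c) exists. Then there is $p$ with $\|p\|<\rho/(2N^2)$ such that $\nabla g_j(x^*)^Tp=-\operatorname{sign}u_j(x^*)$ and $p$ is orthogonal to the other equality gradients. The directional derivative of $F$ along $p$ is at most

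$$-\rho^2+(2N^2+N^2\rho)\|p\|<0.$$

This contradicts local minimality. □

The lower bound on the violation in (b) does not depend on $\rho$, whereas the stationarity tolerance tends to zero as $\rho$ grows.

**Corollary 5.1** *Suppose that Assumption 2.1 holds, that $J_E=\emptyset$, and that*

$$\min_jg_j(x_0)\ge\frac1\Gamma,\qquad\min_jg_j(x)\le-\frac1\Gamma\ \ (R\le\|x\|\le R+1),\qquad\sigma\le\frac1{\Gamma\sqrt{8\ln(2m/\eta)}}.$$

*Take $\rho=N^8$. With probability at least $1-2\eta$, Algorithm RSQP converges to a local minimizer of (1.1) that satisfies linear independence, strict complementarity and second-order sufficiency. It comes within $\varepsilon$ of this point and its multiplier after $N^{2^{O(\sqrt{\log(m+1)})}}$ iterations of Steps 1–4 and $O(\log\log(1/\varepsilon))$ Newton steps.*

**Proof:** With probability at least $1-\eta$, we have $\|b\|_\infty\le1/(2\Gamma)$. Then $x_0$ is feasible. If also $\|c\|\le N^2$, then for $R\le\|x\|\le R+1$,

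$$F(x)\ge\rho/(2N)-2N^3>F(x_0)+1.$$

Now apply Theorems 5.1 and 5.2. □

If the feasible set of the unperturbed problem is bounded and $x_0$ is strictly feasible for it, the first two displayed conditions hold for some $R$ and $\Gamma$. They place no restriction on the dependence of the constraint gradients.

**Remark 5.1** The perturbed problem may still have exponentially ill-conditioned local minimizers. Let $\psi$ be smooth, equal to $0$ near $0$ and equal to $1$ near $1$. Consider minimizing $w+\sum_{i=1}^kz_i(1-z_i)$ subject to $0\le z_i\le1$ and

$$\sum_{i=1}^k2^{-i}\psi(z_i)-\tfrac12-w^2\ge0.$$

After any small perturbation $(c,b)$, there is a vertex of the box near which the last constraint reads $w^2\le a$ with $0<a\le2^{-k}$. This vertex together with $w=-\sqrt a$ is a local minimizer. The gradient of the last constraint there has norm at most $2^{1-k/2}$. □

## 6. A Polynomial Bound with Nonconvex Subproblems

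Evaluation complexity [6] counts the points at which the functions and their derivatives are evaluated, and does not charge for subproblems. We now show that in this model the bound is polynomial for every $m$.

Let $F_q(z;x)$ be obtained from $F(z)$ by replacing $f$ and each $g_j$ by their second-order Taylor polynomials at $x$ and adding $\frac\beta6\|z-x\|^3$. Quadratic models of the constraints are also used for degenerate problems in [2]. For any data $(c,b)$,

$$F(z)\le F_q(z;x)\le F(z)+\beta\|z-x\|^3\qquad(x,z\in\mathcal B).\tag{6.1}$$

In this section we reset $\delta=1/M$ and $T=M^2$. We put

$$\Delta=\delta^{3/4},\qquad r=\kappa\delta N^{-2},\qquad\mathcal D_t=\{z\in\mathcal B\mid\|z-x_t\|\le\Delta\}.$$

**Algorithm GSQP**

**Step 0.** Draw $\tau$ as before, and draw the path (3.1) without its jumps. Independently draw a standard Gaussian vector $\xi$ and a uniform $\theta\in[0,1]$, and put $P'=(r\xi,\ \theta N^{-3}\delta^2\mathbf 1_I)$. Problem $t$ has data $(c_t,b_t)=(c,b)+P_t-P_\tau-P'$.

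**Step 1.** For $t=0,\dots,\tau-1$, find a global minimizer over $\mathcal B$ of $F_q(\cdot;x_t)$ for problem $t+1$. Let $x_{t+1}$ be this point or $x_0$, whichever has the smaller value of $F_{t+1}$.

**Step 2.** Set $x^{(0)}=x_\tau$. For $k\ge0$, let $x^{(k+1)}$ be a global minimizer over $\mathcal D_\tau$ of $F_q(\cdot;x^{(k)})$ for the given problem. □

**Lemma 6.1** *Let $\varphi$ be continuous on a nonempty compact set $\mathcal D$ contained in the ball of radius $\Delta$ about $\bar x$. Let $c$ have distribution $\mathcal N(\bar c,r^2I)$, and let $\gamma>0$ satisfy $a:=\gamma\Delta/r\le1$. With probability at least $1-2a\sqrt n$, there is $x^*\in\mathcal D$ such that*

$$\varphi(z)+c^Tz\ge\varphi(x^*)+c^Tx^*+\tfrac\gamma2\|z-x^*\|^2\qquad(z\in\mathcal D).\tag{6.2}$$

**Proof:** Let $E$ be the closed set of $c$ for which such a point $x^*(c)$ exists. Define $\Theta(c)=c+\gamma(x^*(c)-\bar x)$ on $E$.

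The map $\Theta$ is onto $\mathbb R^n$. Given $c'$, take a minimizer $x^*$ of $\varphi(z)+c'^Tz-\frac\gamma2\|z-\bar x\|^2$ on $\mathcal D$. It satisfies (6.2) with $c=c'-\gamma(x^*-\bar x)$.

The map $\Theta$ is also $1$-Lipschitz. Indeed, adding (6.2) for $c_1$ and $c_2$ gives

$$(c_1-c_2)^T(x_1^*-x_2^*)\le-\gamma\|x_1^*-x_2^*\|^2.$$

So $\Theta$ does not increase Lebesgue measure.

Let $h$ be the density of $c$, and let $\underline h(c')$ be its minimum over the ball of radius $\gamma\Delta$ about $c'$. Then

$$\Pr(c\in E)\ge\int_E\underline h(\Theta(c))\,dc\ge\int\underline h(c')\,dc'.$$

Finally, $\underline h(c')\ge h(c')\,(1-a\|c'-\bar c\|/r-a^2/2)$. The integral of the right side is at least $1-2a\sqrt n$. □

**Theorem 6.1** *Suppose that Assumption 2.1 holds. Step 1 of Algorithm GSQP evaluates the functions and their first two derivatives at $\rho^{O(1)}$ points, and each iteration of Step 2 uses one more point. With probability at least $1-\eta$, we have $\|c\|\le N^2$ and $F(x_\tau)\le F(x_0)+1$, and either $\|x_\tau\|>R$ or*

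$$\|x^{(k)}-x^*\|\le2^{-(3/2)^k}\qquad(k\ge0),$$

*where $x^*$ is a strict local minimizer of $F$ for which the conclusions of Theorem 5.2 hold.*

*In particular, under the hypotheses of Corollary 5.1, with probability at least $1-2\eta$, the algorithm comes within $\varepsilon$ of a strict local minimizer of (1.1) after $N^{O(1)}+O(\log\log(1/\varepsilon))$ evaluations.*

**Proof:** The proof of Lemma 4.1 applies with $P_\tau+P'$ in place of $P_\tau$. We use the resulting reference law, under which $(c,b)=(c_\tau,b_\tau)+P'$ and $P'$ is independent of the run. We continue Step 1 beyond $\tau$ and put $V_t=F_t(x_t)$. By (6.1),

$$V_{t+1}\le F_{t+1}(z)+\beta\|z-x_t\|^3\qquad(z\in\mathcal B).\tag{6.3}$$

*Confinement.* Repeat the proof of (4.1) with $K=1$, replacing $X_{t+1}$ by $\mathcal B$ and $F_t(z)$ by $F_t(z)+\beta\|z-x_t\|^3$. With probability at least $1-\eta/10$, we obtain $\|c\|\le N^2$, $\|\xi\|\le N^2/4$ and

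$$F_\tau(z)-V_\tau\ge\tfrac12\kappa\delta\|z-x_\tau\|-\beta\|z-x_\tau\|^3-\rho^C\delta^2\qquad(z\in\mathcal B).$$

The shift $P'$ changes the linear term by at most $\kappa\delta/4$ in norm, and it changes the penalty terms by $O_\rho(\delta^2)$. In particular, $|F-F_\tau|\le1/2$ on $\mathcal B$. Hence both $V_\tau$ and $F(x_\tau)$ are at most $F(x_0)+1$.

Suppose that $\|x_\tau\|\le R$. On the sphere $\|z-x_\tau\|=\Delta$,

$$F(z)-F(x_\tau)\ge\tfrac14\kappa\delta^{7/4}-\beta\delta^{9/4}-\rho^C\delta^2>0.$$

So every minimizer of $F$ over $\mathcal D_\tau$ is an interior point.

*Convergence.* Condition on everything except $\xi$, and apply Lemma 6.1 with $\gamma=r/(N^3\Delta)$. Outside an event of probability $2N^{-5/2}\le\eta/10$, there is $x^*$ with

$$F(z)\ge F(x^*)+\tfrac\gamma2\|z-x^*\|^2\qquad(z\in\mathcal D_\tau).$$

This point is a strict local minimizer of $F$. By (6.1),

$$\tfrac\gamma2\|x^{(k+1)}-x^*\|^2\le F_q(x^*;x^{(k)})-F(x^*)\le\beta\|x^{(k)}-x^*\|^3.$$

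The numbers $\lambda_k=(2\beta/\gamma)\|x^{(k)}-x^*\|$ therefore satisfy $\lambda_{k+1}\le\lambda_k^{3/2}$. Also $\lambda_0\le2\beta\Delta/\gamma\lesssim\delta^{1/2}$, so $\lambda_0\le1/2$. Since $2\beta/\gamma\ge1$, the stated rate follows.

*Feasibility.* Consider the penalty function with data $(c_t,b_t)+P'$. Let $\pi_t$ be the probability, given $\mathcal F_t$, that some minimizer of it over $\mathcal D_t$ violates an inequality. For fixed $\xi$, let $\Psi(\theta)$ be its minimum value over $\mathcal D_t$.

The function $\Psi$ is Lipschitz and nonincreasing. Wherever a minimizer violates an inequality, the upper right derivative of $\Psi$ is at most $-\rho N^{-3}/T$. Hence

$$\mathbb E[\Psi(1)\mid\mathcal F_t]\le\mathbb E[\Psi(0)\mid\mathcal F_t]-\rho N^{-3}T^{-1}\pi_t\le V_t-\rho N^{-3}T^{-1}\pi_t.$$

At $\theta=1$ the right-hand sides are $b_{t+1}$. The increment $c_{t+1}-c_t$ is distributed as $r\xi$ plus an independent centered Gaussian, and the minimum over $\mathcal D_t$ is concave in the linear term. So (6.3) and Jensen's inequality give

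$$\mathbb E[V_{t+1}\mid\mathcal F_t]\le\mathbb E[\Psi(1)\mid\mathcal F_t]+\beta\Delta^3.$$

Since $T\beta\Delta^3=\beta\delta^{1/4}\le1$, Lemma 5.1 applies. Outside an event of probability $\eta/10$, a violated inequality at $x^*$ implies $V_\tau\ge\Lambda$, and hence $F(x^*)\ge\Lambda-1$. The last two paragraphs of the proof of Theorem 5.2 now give its conclusions.

The exceptional probabilities total at most $\eta/2$. The final statement follows as in Corollary 5.1. □

## 7. Concluding Remarks

The local theory of SQP methods assumes regularity of the limit and an iterate close enough to it. For randomly perturbed problems, we have shown that a method can secure both within an explicit number of iterations and without a constraint qualification. The number is subexponential with convex subproblems and polynomial with globally solved nonconvex ones.

The results concern the randomized algorithms above, in exact real arithmetic. They do not give a bound for the original algorithm of [16]. Our exponents are far too large for computation, and we report no numerical experiments. For equality constraints with nearly dependent gradients, we guarantee a local minimizer of the penalty function only.

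Two questions remain open. One is whether the exponent in Theorem 5.1 can be made polylogarithmic in $m$. The other is whether a single method can attain both the polynomial number of evaluations of Theorem 6.1 and the subexponential total work of Theorem 5.1.
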